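# Karmarkar's Algorithm with Flipped Upper Bounds: Stalling on a Cube, Nonconvergence, and a Polynomial Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karmarkar proposed to handle upper bounds in his projective algorithm by complementing, or "flipping," each variable that exceeds half of its bound. Lustig reported the technique in 1985 and left its convergence open. We settle the question for the algorithm with known optimal value, in exact arithmetic.

With Karmarkar's step length 1/4 and large $n$, the method needs $\exp(\Omega(\sqrt n))$ iterations to minimize $x_1+\cdots+x_n$ over the unit cube to a fixed relative accuracy. This holds for all but a fraction $\exp(-\Omega(\sqrt n))$ of the starting points. For every $\rho<1$, there is also a nondegenerate program, with an open set of starting points, on which no sequence of steps going at most a fraction $\rho$ of the way to the boundary approaches the optimum. Finally, changing one coefficient of the search direction and shortening the step gives a flipping algorithm with a polynomial iteration bound.

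**Keywords:** Linear Programming; Karmarkar's algorithm; Upper Bounds; Projective Method; Expanding Maps

## Section 0: Introduction

Lustig's report [13] examines the changes needed to turn Karmarkar's algorithm [10] into a usable code. One of them, which he credits to Karmarkar, concerns bounds $0\le x_j\le u_j$. Each variable is measured from its nearer bound. The projective direction is computed as if the farther bound were absent, and that bound is consulted only in the ratio test. Lustig expected the flips to die out as the iterations proceed, and noted that a convergence proof was missing. We know of no later proof or counterexample.

We show that flipping destroys the guarantees of the algorithm. With a fixed step, the method stalls for $\exp(\Omega(\sqrt n))$ iterations on the ordinary unit cube, from nearly every starting point. The cause is that each iteration acts almost like $n$ independent chaotic maps of an interval, which keep a fixed proportion of the variables on the wrong side of their midpoints.

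Earlier bad examples for interior methods are specially constructed. Megiddo and Shub [15] start very near the boundary. Deza, Nematollahi and Terlaky [5] add many redundant constraints, and Allamigeon, Benchimol, Gaubert and Joswig [1] use huge coefficients. Mascarenhas [14] and Castillo and Barnes [4] find nonconvergence and chaos in affine scaling with long steps. Our cube has data 0 and 1, the step is the short one used in the polynomiality proof, and the starting point is random.

Polynomial treatments of upper bounds, such as those of Rinaldi [16] and Todd [17], keep both bounds in the projection and are not affected by our examples. We also make no claim about flipping combined with Ye's cutting objective, the substitute for a known optimal value that Lustig used in his experiments.

Section 1 states the algorithm. Sections 2, 3 and 4 prove the lower bound for the cube. Section 5 gives a program on which the method fails forever, under any step rule that stops a fixed fraction short of the boundary. Section 6 proves that a modified method, which still ignores all the farther bounds, is polynomial. Section 7 lists what remains open.

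## Section 1: The Flipped Projective Algorithm (FPA)

Consider

$$
\text{(LP1)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u,
$$

where $A\in\mathbf R^{m\times n}$, $m\ge0$, and $u$ is finite. A feasible point is *interior* if $0<x<u$. We are given an interior point $x^0$ and the optimal value $z^*$. The objective is assumed nonconstant on the feasible region, so the gap $\Gamma(x)=c^Tx-z^*$ is positive at interior points. The vector of ones is denoted by $e$.

At an interior point let $J=\{j:x_j>u_j/2\}$. Put $\sigma_j=-1$ for $j\in J$ and $\sigma_j=1$ otherwise. The flipped variables and data are

$$
y_j=\min(x_j,u_j-x_j),\qquad \tilde A_j=\sigma_jA_j,\qquad \tilde c_j=\sigma_jc_j,
$$

$$
\tilde b=b-\sum_{j\in J}u_jA_j,\qquad \tilde z=z^*-\sum_{j\in J}u_jc_j ,
$$

where $A_j$ is column $j$ of $A$. One iteration of **FPA** applies the projective step of [13, Section 2] to these data, with a step length $\alpha>0$:

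> **begin**
>
> $D\leftarrow\operatorname{diag}[y_1,\dots,y_n,1]$
>
> $B\leftarrow\begin{bmatrix}(\tilde A,-\tilde b)D\\ e^T\end{bmatrix}$
>
> $c_p\leftarrow$ the orthogonal projection of $D(\tilde c,-\tilde z)$ onto $\ker B$
>
> $\xi\leftarrow-\alpha\sqrt{1+1/n}\;c_p/\|c_p\|$
>
> $x_j^+\leftarrow x_j+\sigma_jy_j\,(\xi_j-\xi_{n+1})/(1+\xi_{n+1})$, for $j=1,\dots,n$
>
> **end**

The point called $b'$ in [13] is $(e+\xi)/(n+1)$. Since $e^T\xi=0$, we have $|\xi_j|\le\alpha$ for all $j$.

For a displacement $\Delta x$, put $\ell_j=\sigma_j\Delta x_j/y_j$ for $j\le n$ and $\ell_{n+1}=0$. Let $\bar\ell$ be the mean of these $n+1$ numbers.

**Lemma 1** If $1+\xi_{n+1}>0$, then $x^+-x$ is a positive multiple of the minimizer over $\Delta x\in\ker A$ of

$$
c^T\Delta x-\Gamma(x)\,\bar\ell+\tfrac12\sum_{j=1}^{n+1}(\ell_j-\bar\ell)^2 .
$$

**Proof** Let $\zeta=\ell-\bar\ell e$. Since $\tilde Ay=\tilde b$, we have $(\tilde A,-\tilde b)D\zeta=A\Delta x$. Hence $\Delta x\mapsto\zeta$ is a linear bijection from $\ker A$ to $\ker B$, with inverse $\Delta x_j=\sigma_jy_j(\zeta_j-\zeta_{n+1})$. The displayed function equals $(\tilde c,-\tilde z)^TD\zeta+\frac12\|\zeta\|^2$, whose minimizer on $\ker B$ is $-c_p$. ●

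## Section 2: The algorithm on a cube

The first example is

$$
\text{(LP2)}\qquad \min\ c^Tx\quad\text{s.t.}\quad 0\le x\le e .
$$

Its gap ranges from $0$ to $\|c\|_1$.

**Theorem 1** Fix a rational $\alpha\in(0,\frac12)$, and fix $\kappa\in(0,1]$ and $\omega\in(0,\frac12]$. There are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $c\neq0$ satisfy $\|c\|_1\ge\kappa n\|c\|_\infty$. Choose $x^0$ uniformly from $(\frac12-\omega,\frac12+\omega)^n$, and run **FPA** on (LP2) with step length $\alpha$. With probability at least $1-\exp(-\gamma\sqrt n)$, the iterates $x^k$ with $k\le\exp(\gamma\sqrt n)$ are all interior and satisfy

$$
\Gamma(x^k)\ge\gamma\|c\|_1 .
$$

The case $c=e$, $\alpha=\frac14$, $\omega=\frac12$ is the one described in the abstract.

By scaling $c$ and complementing variables, we may assume that $0\le c_j\le1$, $\sum c_j\ge\kappa n$ and $z^*=0$. Complementing affects only the treatment of ties $x_j=\frac12$, which will have probability zero. Put

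$$
s=\frac1{1-\alpha}\in(1,2).
$$

For a vertex $v\in\{0,1\}^d$, the *cell* of $v$ is the set of points of $(0,1)^d$ whose unique nearest vertex is $v$. It is an open cube of side $\frac12$. In one dimension define

$$
f_{\lambda,\beta}(x)=v+\lambda(x-v)-\beta(x-v)^2\quad\text{on the cell of }v\in\{0,1\},
$$

and let $f=f_{s,0}$.

An *$\eta$-map* in dimension $d$ is a map $F$ defined on a union of cells, subject to the following conditions. On each of these cells, $F$ extends to a $C^2$ map of a neighborhood of the closed cell. On the closed cell of $v$, the extension takes values in $[0,1]^d$ and satisfies

$$
\|F(x)-v-s(x-v)\|_\infty\le\eta,\qquad \|F'(x)-sI\|_\infty\le\eta,\qquad |\partial_j\ln\det F'(x)|\le1\quad(j\le d).
$$

The matrix norm is the largest absolute row sum.

**Lemma 2** Fix $\delta,\eta>0$. For large $n$, an iteration of **FPA** is an $\eta$-map on the cells with $c^Tv\ge\delta n$. On these cells $x^+$ is interior, and

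$$
x_j^+=f_{\lambda,\tau c_j}(x_j)\quad(j=1,\dots,n),\qquad |\lambda-s|\le\eta,\quad 0<\tau\le\eta, \tag{1}
$$

where $\lambda$ and $\tau$ depend on $x$ but not on $j$.

**Proof** Fix such a cell. Put $M=c^Tv$, $q=x-v$ and $\alpha_n=\alpha\sqrt{1+1/n}$. The vector being projected is $(c_1q_1,\dots,c_nq_n,M)$. Its mean is $a=c^Tx/(n+1)\in[0,1]$, and the projection subtracts this mean. Therefore

$$
\|c_p\|^2=M^2+E,\qquad E=\sum_jc_j^2q_j^2-(n+1)a^2,\qquad |E|\le n .
$$

The iteration is

$$
F_j(x)=x_j+\tau\,(Mq_j-c_jq_j^2),\qquad \tau=\alpha_n/Q,\qquad Q=\sqrt{M^2+E}-\alpha_n(M-a).
$$

Since $\delta n\le M\le n$, we have $Q=(1-\alpha)M+O(1)$. Thus $0<\tau=O(1/n)$ and $\lambda:=1+\tau M=s+O(1/n)$. This gives (1) and the first condition on an $\eta$-map. Each $q_j$ is multiplied by a number in $(1,2)$. So the closed cell is mapped into $[0,1]^n$, and the open cell into $(0,1)^n$.

On the cell, $M$ is constant and all first and second partial derivatives of $E$ are $O(1)$. Those of $Q$ are therefore $O(1/n)$, and those of $\tau$ are $O(n^{-3})$. It follows that $F'$ differs from $\operatorname{diag}[\lambda-2\tau c_jq_j]$ by $O(n^{-2})$ in each entry. Hence $\|F'-sI\|_\infty=O(1/n)$.

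Likewise, the entries of $\partial_kF'$ are $O(n^{-2})$, except for entry $(k,k)$, which is $O(1/n)$. So $\partial_k\ln\det F'=\operatorname{tr}\big((F')^{-1}\partial_kF'\big)=O(1/n)$. ●

Thus, as long as the nearest vertex is a poor one, the algorithm simply moves away from it. With $\alpha=\frac14$, each variable has its distance to the nearer bound multiplied by about $\frac43$, whether or not that bound is the optimal one. It remains to show that the nearest vertex stays poor. The $O(1/n)$ terms cannot just be discarded, because the expansion magnifies them to order one in $O(\log n)$ iterations.

## Section 3: The evolution of densities

For a function $h$ on $\mathbf R^d$ that vanishes outside $[0,1]^d$, let

$$
V(h)=\sum_{j=1}^d\int|\partial_jh| ,
$$

where the derivatives are measures and jumps are included. Term $j$ is the integral, over the lines parallel to axis $j$, of the essential variation of $h$ along the line. The same is true when a continuous weight is inserted; see [2, Section 3.11].

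The next lemma is an inequality of the type introduced by Lasota and Yorke [12]. Its use for weakly coupled maps, with constants independent of the dimension, follows Keller and Künzle [11].

**Lemma 3** There are $\eta>0$, $\theta\in(0,1)$ and $C$, depending only on $s$, with the following property. Let $h_0$ be a probability density on $[0,1]^d$ with $V(h_0)<\infty$, and let $F_0,F_1,\dots$ be $\eta$-maps. Obtain $h_{k+1}$ by restricting $h_k$ to the domain of $F_k$ and taking the density of its image under $F_k$. Then

$$
V(h_k)\le C\big(\theta^kV(h_0)+d\big).
$$

**Proof** Cutting a density into cells creates variation, and expanding the pieces reduces it. We construct a weight for which the second effect is the stronger.

*The weight.* Write $\langle x\rangle=\min(x,1-x)$, and let $G(y)=\langle sy\rangle$ on $[0,\frac12]$. Then $G$ is $s$-Lipschitz and $\langle f(x)\rangle=G(\langle x\rangle)$. Put $b_i=G^i(\frac12)$. By induction, $2b_i$ is the value at $s$ of an integer polynomial of degree $i$ with leading coefficient $\pm1$. Since $s$ is rational and not an integer, $b_i\ne\frac12$ for $i\ge1$.

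Choose $\mu\in(1,s)$ and an integer $H$ with $\mu^{H-1}\ge2$. Define

$$
w_i(y)=\mu^{i-H}\big(1+Ks^{-i}|y-b_i|\big),\qquad w=\min(1,w_1,\dots,w_H),
$$

with $K$ so large that $w(\frac12)=1$. The function $w$ is Lipschitz and bounded away from zero, and $w(b_1)\le\frac12$. Since $w_{i+1}\circ G\le\mu w_i$ for $i<H$, and $w_H\ge1$, we have

$$
w(G(y))\le\mu w(y)\qquad(0\le y\le\tfrac12). \tag{2}
$$

At $y=\frac12$ we have $w(G(y))+w(b_1)\le1<\mu w(y)$. By continuity there is a $\zeta\in(0,\frac12)$ such that

$$
w(G(y))+w(b_1)\le\mu w(y)\qquad(\tfrac12-\zeta\le y\le\tfrac12). \tag{3}
$$

Define the weighted variations

$$
V_0(h)=\sum_j\int w(\langle x_j\rangle)\,|\partial_jh|,\qquad V_1(h)=\sum_j\int w(G(\langle x_j\rangle))\,|\partial_jh| .
$$

*Cutting.* Let $h\ge0$ and $\int h\le1$. On a line parallel to an axis, cutting $h$ at $\frac12$ creates two jumps, each of weight $w(b_1)$ in $V_1$. Their total size is

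$$
h(\tfrac12-)+h(\tfrac12+)\le\int_{0<|x-1/2|<\zeta}|h'|+\frac1\zeta\int h .
$$

Apply (2) and (3), integrate over the lines, and sum over the axes. This gives

$$
\sum_{\text{cells }S}V_1(h1_S)\le\mu V_0(h)+d/\zeta . \tag{4}
$$

*Expanding.* Let $F$ be an $\eta$-map and $S$ a cell in its domain. For small $\eta$, the bound on $F'-sI$ makes the extension of $F$ a diffeomorphism on a convex neighborhood of the closed cell. Let $\varphi=h1_S$. Its image has density $\psi=(\varphi/\det F')\circ F^{-1}$. The measure $\partial_i\psi$ is the image under $F$ of

$$
\sum_j\big[(F')^{-1}\big]_{ji}\big(\partial_j\varphi-\varphi\,\partial_j\ln\det F'\big).
$$

This is the chain rule for smooth $\varphi$, and it follows in general by mollification.

Fix $\theta\in(\mu/s,1)$. We have $\|(F')^{-1}-I/s\|_\infty=O(\eta)$, with a constant independent of $d$. So for small $\eta$, on the closed cell,

$$
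\sum_i\big|[(F')^{-1}]_{ji}\big|\,w(\langle F_i(x)\rangle)\le\frac{w(G(\langle x_j\rangle))}{s}+O(\eta)\le\frac\theta\mu\,w(G(\langle x_j\rangle)).
$$

Hence $V_0(\psi)\le(\theta/\mu)\big(V_1(\varphi)+d\int\varphi\big)$. Summing over the cells and using (4), we obtain

$$
V_0(h_{k+1})\le\theta V_0(h_k)+d(1+1/\zeta).
$$

The lemma follows, because $V_0$ and $V$ agree within a factor depending only on $s$. ●

We first apply this in one dimension. Let $I_0=(\frac12-\omega,\frac12+\omega)$.

**Lemma 4** There are $p,\eta'>0$ and an integer $N$, depending only on $s$ and $\omega$, with the following property. Let $X^0$ be uniform on an interval $I\subset(0,1)$. Let $X^{i+1}=f_{\lambda_i,\beta_i}(X^i)$, where the parameters are nonrandom and satisfy $|\lambda_i-s|\le\eta'$ and $|\beta_i|\le\eta'$. Then $\Pr(X^k>\frac12)\ge p$ in each of the following cases:

(a) $k\ge N$ and $|I|\ge\theta^{k-N}$;

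(b) $I=I_0$ and $k\ge0$.

**Proof** We take $\eta'\le\frac12$ so small that all these maps are $\eta$-maps, with $\eta$ from Lemma 3, and are $2$-Lipschitz on each cell.

Call an open interval *$k$-good* if it contains a point $x$ with $f^i(x)\neq\frac12$ for $0\le i\le k$ and $f^k(x)>\frac12$. By continuity, for small enough $\eta'$, such an interval has a subinterval that every allowed composition of $k$ maps sends into $(\frac12,1)$.

An open interval containing $\frac12$ is $k$-good for every $k$. Indeed, it contains a pair $x,1-x$ whose orbits avoid $\frac12$, and $f^k(1-x)=1-f^k(x)$.

An open interval that avoids $\frac12$ is stretched affinely by $f$, by the factor $s$. So if an interval has length $1/l$ and $s^N>l$, one of its iterates contains $\frac12$ before step $N$. Such an interval is therefore $N$-good.

Fix an integer $l\ge6C$ and an $N$ with $s^N>l$. Divide $(0,1)$ into $l$ equal intervals, and choose a subinterval of each as above. In case (a), Lemma 3 shows that the density $h$ of $X^{k-N}$ has $V(h)\le3C$. The mean of the essential infima of $h$ over the $l$ intervals is at least $1-V(h)/l\ge\frac12$. Thus $h\ge\frac12$ almost everywhere on one of them. It follows that $\Pr(X^k>\frac12)$ is at least half the length of the shortest chosen subinterval.

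Case (b) is contained in (a) for all but finitely many $k$. For the remaining $k$, use the fact that $I_0$ is $k$-good, and decrease $p$ and $\eta'$ if necessary. ●

## Section 4: The number of iterations

Put $\delta=p\kappa/4$. Call a point *poor* if it lies in a cell with $c^Tv\ge\delta n$. Let $E_k$ be the set of starting points for which $x^0,\dots,x^{k-1}$ are poor and $x^k$ is not. Define

$$
C'=2\ln(2/\theta^2),\qquad T=\big\lfloor\delta\sqrt{n/C'}\big\rfloor,\qquad r=1/\lfloor\theta^{N-T}\rfloor .
$$

For large $n$ we have $\theta^{T-N}\le r\le2\theta^{T-N}$, and Lemma 2 holds with tolerance $\min(\eta,\eta')$.

**Lemma 5** Let $x^0$ be uniform on a cube $Q\subset(0,1)^n$ with sides parallel to the axes. Suppose either that $Q=I_0^n$ and $k\le T$, or that $Q$ has side $r$ and $k=T$. For large $n$,

$$
\Pr(x^0\in E_k)\le\exp(-\delta^2n).
$$

**Proof** The coordinates interact only through the pair $(\lambda,\tau)$ in (1). We first fix these pairs in advance, and then take a union bound.

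Let $\epsilon=2^{-T}r^2$. Choose an $\epsilon$-net, in the maximum norm, of the rectangle $[s-\eta',s+\eta']\times[0,\eta']$, with at most $\epsilon^{-2}$ points. Since $r\ge\theta^T$, there are at most

$$
\epsilon^{-2T}\le\exp(C'T^2)\le\exp(\delta^2n)
$$

sequences $(\lambda_i,\tau_i)_{i<k}$ of net points.

Fix one sequence. Define $X_j^0=x_j^0$ and $X_j^{i+1}=f_{\lambda_i,\tau_ic_j}(X_j^i)$. These $n$ orbits are independent. Call $j$ *marked* if

$$
X_j^k>\tfrac12\qquad\text{and}\qquad|X_j^i-\tfrac12|>r^2\quad(0\le i\le k).
$$

By Lemma 3, the density of each $X_j^i$ has variation $O(1/r)$, and hence supremum $O(1/r)$. By Lemma 4, each $j$ is therefore marked with probability at least $p-O(Tr)\ge p/2$.

The sum of the $c_j$ over the marked indices has expectation at least $2\delta n$. Hoeffding's inequality [8] states that a sum of $n$ independent variables in $[0,1]$ falls $\delta n$ below its expectation with probability at most $\exp(-2\delta^2n)$. So, outside an event of probability $\exp(-\delta^2n)$, this sum is at least $\delta n$ for every sequence of net points.

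Take $x^0$ outside that event, and suppose that $x^0,\dots,x^{k-1}$ are poor. Choose a sequence of net points within $\epsilon$ of the pairs actually used by the algorithm. While $x_j^i$ and $X_j^i$ lie on the same side of $\frac12$,

$$
|x_j^{i+1}-X_j^{i+1}|\le2|x_j^i-X_j^i|+\epsilon .
$$

For marked $j$, induction gives $|x_j^i-X_j^i|\le(2^i-1)\epsilon<r^2$ for all $i\le k$, with the two orbits always on the same side. Hence $x_j^k>\frac12$ for every marked $j$.

So $x^k$ is poor unless one of its coordinates equals $\frac12$. This exception has probability zero, because the iteration is a diffeomorphism on each poor cell. ●

**Proof of Theorem 1** Let $h_k$ be the density of $x^k$ on the event that $x^0,\dots,x^{k-1}$ are poor, without renormalization. We have $V(h_0)=n/\omega$. Lemmas 2 and 3 give $V(h_k)=O(n)$, uniformly in $k$.

Partition the unit cube into cubes of side $r$, and let $\bar h_k$ be the function obtained by averaging $h_k$ on each of them. If $\Pi_j$ denotes this averaging in coordinate $j$ alone, then $\|h-\Pi_jh\|_1\le r\int|\partial_jh|$. The $\Pi_j$ are contractions of $L^1$, and

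$$
I-\Pi_1\cdots\Pi_n=\sum_j\Pi_1\cdots\Pi_{j-1}(I-\Pi_j).
$$

Hence $\|h_k-\bar h_k\|_1\le rV(h_k)=O(nr)$.

For $k\le T$, Lemma 5 bounds $\Pr(x^0\in E_k)$ directly. For $k>T$, we apply it to each cube of the partition:

$$
\Pr(x^0\in E_k)=\int_{E_T}h_{k-T}\le\int_{E_T}\bar h_{k-T}+O(nr)\le\exp(-\delta^2n)+O(nr).
$$

For some $\gamma\in(0,\delta/2]$ and all large $n$, the right side is at most $\exp(-3\gamma\sqrt n)$. Now sum over $k\le\exp(\gamma\sqrt n)$. With probability at least $1-\exp(-\gamma\sqrt n)$, all of these iterates are poor. A poor point is interior and satisfies

$$
c^Tx\ge\tfrac12c^Tv\ge\tfrac12\delta n\ge\gamma\|c\|_1 .\qquad ●
$$

## Section 5: Other choices of the step length

In practice $\alpha$ is not fixed. Lustig takes a fraction $\rho=.85$, $.90$ or $.95$ of the largest step allowed by the ratio test. Call an iteration a *$\rho$-step* if $\alpha>0$, $\xi\ge-\rho e$, and $x^+$ is interior. This includes Lustig's rule, every step with $\alpha\le\rho$ that stays interior, and every line search confined to that range. The steps may be arbitrarily short, and may be chosen with full knowledge of the solution.

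**Theorem 2** For all $\rho,\varepsilon\in(0,1)$ there is a program (LP1) with rational data and the following properties. Its feasible region is a triangle with nondegenerate vertices, and its optimum is unique. The triangle contains a compact set $U$ of interior points, with nonempty relative interior, such that every $\rho$-step of **FPA** from a point of $U$ ends in $U$. On $U$, the gap is at least $1-\varepsilon$ times its maximum over the triangle.

**Proof** As in [5], we use repeated constraints to shape the search direction. Choose a large integer $R$, and then an integer $K$ that is large in terms of $R$ and $\rho$. The variables are the following affine functions of two parameters $(t,z)$.

| Variable | Copies | Upper bound |
|---|---|---|
| $1+t$ | $K^2$ | $2$ |
| $a=z+2t-1$ | $KR^2$ | $4R$ |
| $r=R-z$ | $K$ | $4R$ |
| $p_1=r-\frac43Rt$ | $1$ | $4R$ |
| $p_2=4-r+\frac43(R-4)t$ | $1$ | $4R$ |
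| $p_3=r-\frac14$ | $1$ | $4R$ |

The equations $Ax=b$ say that $x$ lies in this plane. The objective is $-r=z-R$.

The inequalities $p_i\ge0$ define a triangle with vertices

$$
(t,z)=\Big(\frac34,\,0\Big),\qquad\Big(\frac3{16R},\,R-\frac14\Big),\qquad\Big(\frac{-45}{16(R-4)},\,R-\frac14\Big).
$$

All other bounds hold strictly on this triangle. So the vertices are nondegenerate, the first is the unique optimum, and $\Gamma=z$. Only the copies of $1+t$ are ever flipped. Their flipped value is $y=1+\sigma t$, where $\sigma=1$ for $t\le0$ and $\sigma=-1$ for $t>0$.

Put $\phi=1/r-2t$. Let $U$ be the subset of the triangle on which

$$
|\phi-1|\le\tfrac12,\qquad p_1\ge\tfrac14(1-\rho),\qquad p_2\ge\tfrac14(1-\rho).
$$

It contains a neighborhood of the point $t=0$, $r=1$. On $U$, the inequalities $t\ge-O(1/R)$ and $\phi\ge\frac12$ give $r\le3$. Then $p_1\ge0$ gives $t\le O(1/R)$, and $\phi\le\frac32$ gives $r\ge\frac12$. Thus

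$$
|t|=O(1/R),\qquad\tfrac12\le r\le3,\qquad p_1+p_2\le5\qquad\text{on }U. \tag{5}
$$

In particular, $U$ consists of interior points. Also $z\ge R-3$ on $U$, which proves the assertion about the gap for large $R$.

*The direction.* For a displacement in the plane, write $\ell_y=\sigma\Delta t/y$, and put

$$
\mathcal A=\Delta a-a\ell_y,\qquad\mathcal R=\Delta r-r\ell_y,\qquad k=1+2\sigma .
$$

The identity $a+r=R-k+2\sigma y$ gives

$$
\mathcal A+\mathcal R=-(R-k)\ell_y,\qquad\Delta z-z\ell_y=\frac{R\mathcal A+k\mathcal R}{R-k}.
$$

The first equation shows that $(\mathcal A,\mathcal R)$ determines the displacement.

Let $K\to\infty$ in Lemma 1. Uniformly on $U$, the linear form $\bar\ell$ equals $\ell_y+O(1/K)$. So the linear part of the function being minimized tends to $\Delta z-z\ell_y$. Its quadratic part, divided by $K$, tends to the uniformly positive definite form

$$
\tfrac12\big(R^2\mathcal A^2/a^2+\mathcal R^2/r^2\big).
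$$

Up to a positive factor, the minimizer therefore tends uniformly to the displacement with $\mathcal A=-a^2/R$ and $\mathcal R=-kr^2$. By (5), this displacement has

$$
\ell_y=\frac{a^2/R+kr^2}{R-k}=1+O(1/R),\qquad\Delta r=r-kr^2+O(1/R).
$$

Hence, for large $K$, every step from $U$ satisfies

$$
\sigma\Delta t>0,\qquad\Delta r=\big(r-kr^2+O(1/R)\big)|\Delta t|, \tag{6}
$$

with an absolute constant in the error term.

*Invariance.* By (6), if $\sigma=1$ then $p_2$ increases, while $p_1$ decreases by $(\frac43R+O(1))|\Delta t|$. If $\sigma=-1$ their roles are reversed. Since the new point is feasible, (5) gives $|\Delta t|=O(1/R)$. Consequently

$$
\Delta\phi=\Big(-\frac1r+k-2\sigma+O(1/R)\Big)|\Delta t|=\big(1-\phi+O(1/R)\big)|\Delta t| .
$$

So the new value of $\phi-1$ is a convex combination of the old value and a number of size $O(1/R)$. The condition $|\phi-1|\le\frac12$ is preserved.

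It remains to bound the one of $p_1,p_2$ that decreases. Before the step it is at least $\frac12$, because $p_1\ge r$ when $t\le0$ and $p_2\ge4-r$ when $t>0$. The step multiplies it by $(1+\xi_j)/(1+\xi_{n+1})$, where $j$ is its index.

By (6), each of the $K^2$ copies of $1+t$ has $\xi_i\ge\xi_{n+1}$. The positive numbers $1+\xi_i$ sum to $n+1$, and $n+1\le2K^2$ for large $K$. Hence $1+\xi_{n+1}\le2$. The multiplier is thus at least $(1-\rho)/2$, and the new value is at least $(1-\rho)/4$. ●

## Section 6: A polynomial algorithm with flipping

We return to a general program (LP1). Let $Y=\operatorname{diag}[y_1,\dots,y_n]$, and let $P$ be the orthogonal projection onto $\ker\tilde AY$. By Lemma 1, the scaled direction of **FPA** has the form

$$
-PY\tilde c+\mu Pe
$$

for a scalar $\mu$. This description of the projective direction is due to Gill, Murray, Saunders, Tomlin and Wright [6]. On the cube of Section 2, $\mu$ equals $c^Tv$, which at a poor point is of the order of the whole gap.

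We replace $\mu$ by $\Gamma/(2n)$ and use a short step. One iteration of the *Flipped Affine Algorithm* (**FAA**), with $\nu=1/(1000n)$, is:

> **begin**
>
> $p\leftarrow P\big(2nY\tilde c/\Gamma(x)-e\big)$
>
> $x_j^+\leftarrow x_j-\nu\sigma_jy_jp_j$, for $j=1,\dots,n$
>
> **end**

This is Gonzaga's potential reduction direction [7] for the flipped program. It requires one least-squares solve, in which the farther bounds play no part. The usual analysis does not apply, because a flip can undo the decrease in the potential. We instead measure progress toward an auxiliary point, as in the analysis of mirror descent [3].

The algorithm is invariant under scaling of the variables, so assume $u=2e$. Write $y(\zeta)=\min(\zeta,2-\zeta)$. For interior points $x$ and $w$ define

$$
g(x)=2n\ln\Gamma(x)-\sum_j\ln y(x_j),\qquad\mathcal D(w,x)=\sum_j\int_{w_j}^{x_j}\frac{\zeta-w_j}{y(\zeta)^2}\,d\zeta .
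$$

Put $d_j=|x_j-w_j|/y_j$, where $y_j=y(x_j)$. Since $y$ is $1$-Lipschitz, term $j$ of $\mathcal D$ is at least $d_j^2/(2(1+d_j)^2)$. If $d_j<1$, it is at most $d_j^2/(2(1-d_j)^2)$. Therefore

$$
\mathcal D\le\tfrac18\ \Rightarrow\ \max_jd_j\le1,\qquad\qquad\sum_jd_j\le\tfrac14\ \Rightarrow\ \mathcal D\le\tfrac1{18}. \tag{7}
$$

**Lemma 6** For every interior $x$ there is an interior $w$ with $g(w)=g(x)-\frac1{13}$ and $\mathcal D(w,x)\le\frac1{18}$.

**Proof** Let $x^*$ be optimal. Let $y_j^*\in[0,2]$ be the distance from $x_j^*$ to the bound from which $y_j$ is measured. Put $\beta_j=y_j^*/y_j$ if $y_j\le\frac12$, and $\beta_j=0$ otherwise. Consider

$$
w=x+\lambda(x^*-x),\qquad0\le\lambda\le\lambda_0=\frac1{12(n+\sum_j\beta_j)} .
$$

We have $d_j=\lambda|y_j^*/y_j-1|\le\lambda(3+\beta_j)$. So $\sum d_j\le\frac14$, and (7) gives the bound on $\mathcal D$.

If $y_j\le\frac12$, coordinate $j$ does not cross its midpoint, and $y(w_j)=y_j(1-\lambda+\lambda\beta_j)$. Otherwise, concavity of $y$ gives $y(w_j)\ge(1-\lambda)y_j$. In both cases $y(w_j)\ge y_j(1-\lambda)(1+\lambda\beta_j)$. Since $\Gamma(w)=(1-\lambda)\Gamma(x)$,

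$$
\exp\big(g(x)-g(w)\big)\ge(1-\lambda)^{-n}\prod_j(1+\lambda\beta_j)\ge1+\lambda\Big(n+\sum_j\beta_j\Big).
$$

At $\lambda_0$ the decrease in $g$ is at least $\ln\frac{13}{12}\ge\frac1{13}$. By continuity it equals $\frac1{13}$ for some $\lambda\le\lambda_0$. ●

**Lemma 7** If $x$ is interior, then the next iterate $x^+$ of **FAA** is interior, and

$$
g(x^+)-g(x)\le-\tfrac12\nu\|p\|^2+\tfrac92\nu n . \tag{8}
$$

If also $w$ is interior and $\mathcal D(w,x)\le\frac18$, then

$$
\mathcal D(w,x^+)-\mathcal D(w,x)\le-\nu\big(1-\exp(g(w)-g(x))\big)+2\nu^2\|p\|^2 . \tag{9}
$$

**Proof** For $q\in\ker\tilde AY$ with $\|q\|\le1$, the point with coordinates $x_j+\sigma_jy_jq_j$ is feasible. Hence $\|PY\tilde c\|\le\Gamma(x)$, and so $\|p\|\le3n$. The actual step has $q=-\nu p$ and $\|q\|\le.003$. Thus $x^+$ is interior.

Whether or not variable $j$ flips, $y(x_j^+)\ge y_j(1-|q_j|)$. Therefore

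$$
-\ln\frac{y(x_j^+)}{y_j}\le2|q_j|\le-q_j+3|q_j| .
$$

Using also the concavity of $\ln\Gamma$, we get

$$
g(x^+)-g(x)\le p^Tq+3\|q\|_1\le-\nu\|p\|^2+3\nu\sqrt n\,\|p\| ,
$$

which implies (8).

For (9), let $g_\sigma$ be the potential in which every variable is measured from the bound used at $x$. Then $g_\sigma\le g$, with equality at $x$.

The function $\exp g_\sigma$ is convex, as in Iri and Imai [9]. To check this along a line, let $a$ be the logarithmic derivative of $\Gamma$. Let $a_j$ be those of the flipped variables, and let $S=\sum a_j$. By the Cauchy–Schwarz inequality,

$$
\frac{(\exp g_\sigma)''}{\exp g_\sigma}=(2na-S)^2+\sum_ja_j^2-2na^2\ge\frac{(2na)^2}{n+1}-2na^2\ge0 .
$$

The vector with coordinates $\sigma_j(x_j-w_j)/y_j$ lies in $\ker\tilde AY$. So convexity gives

$$
\sum_jp_j\frac{\sigma_j(x_j-w_j)}{y_j}=\nabla g_\sigma(x)^T(x-w)\ge1-\exp\big(g(w)-g(x)\big). \tag{10}
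$$

By (7), $|x_j-w_j|\le y_j$. Between $x_j$ and $x_j^+$, the integrand $(\zeta-w_j)/y(\zeta)^2$ thus has Lipschitz constant at most

$$
\frac1{y_j^2}\left(\frac1{(1-|q_j|)^2}+\frac{2(1+|q_j|)}{(1-|q_j|)^3}\right)\le\frac4{y_j^2}.
$$

Term $j$ of $\mathcal D$ therefore increases by at most $q_j\sigma_j(x_j-w_j)/y_j+2q_j^2$. Summing and applying (10) proves (9). ●

**Theorem 3** Let $x^0$ be any interior point of (LP1), with $z^*$ known, and put

$$
\Lambda=\sum_{j=1}^n\ln\frac{u_j}{2\min(x_j^0,\,u_j-x_j^0)} .
$$

For every $\varepsilon\in(0,\frac12]$, **FAA** produces an iterate with $\Gamma(x^k)\le\varepsilon\,\Gamma(x^0)$ within $O\big(n^2\ln(1/\varepsilon)+n\Lambda\big)$ iterations.

**Proof** Divide the iterations into stages. At the first point of a stage, choose $w$ by Lemma 6. The stage ends, and the next one begins, at the first iterate with $g(x)\le g(w)+\frac1{26}$. Each stage thus lowers $g$ by at least $\frac1{26}$.

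Within a stage consider

$$
\Psi(x)=\mathcal D(w,x)+4\nu\big(g(x)-g(w)\big).
$$

Initially $\Psi\le\frac1{18}+\frac{4\nu}{13}<\frac18$. Before the stage ends, we have $0\le\mathcal D\le\Psi$ and $1-\exp(g(w)-g(x))\ge\frac1{27}$. While $\Psi\le\frac18$, inequalities (8) and (9) give

$$
\Psi(x^+)-\Psi(x)\le-\frac\nu{27}+18\nu^2n\le-\frac\nu{54}.
$$

By induction this holds throughout the stage. A stage therefore has at most $1+54/(8\nu)\le7000n$ iterations.

Since every $y(x_j)\le1$, the iterate reached after $i$ stages satisfies

$$
2n\ln\frac{\Gamma(x)}{\Gamma(x^0)}\le\Lambda-\frac i{26}.
$$

It suffices to take $i=\lceil26(2n\ln(1/\varepsilon)+\Lambda)\rceil$. ●

For the random starting points of Theorem 1, the expectation of $\Lambda$ is $O(n)$. From these points **FAA** reaches any fixed relative accuracy in $O(n^2)$ expected iterations, compared with $\exp(\Omega(\sqrt n))$ for **FPA** at a sufficiently small fixed accuracy.

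## Section 7: Conclusions and Acknowledgements

For the projective algorithm with known optimal value, the convergence proof that Lustig found missing does not exist. Flips need not die out. They can occupy the fixed-step algorithm for superpolynomially many iterations on a cube, and they can trap the ratio-test version forever. Theorem 3 shows that the farther bounds can nevertheless be ignored, once the centering coefficient and the step are chosen differently. Its iteration bound is larger, by a factor of $n$, than Karmarkar's bound for the formulation that keeps both bounds.

Three questions are left open. The picture of a random search among $2^n$ vertices suggests that $\sqrt n$ in Theorem 1 can be replaced by $n$; our loss comes from the union bound in Lemma 5. We have not analyzed the ratio-test rule on the cube itself. Finally, our examples do not apply to the cutting objective method, whose objective values decrease monotonically.

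The problem studied here comes from Lustig [13], and the flipping technique is Karmarkar's.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," SIAM Journal on Applied Algebra and Geometry, Vol. 2, p. 140-178 (2018).

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).

[3] A. Beck and M. Teboulle, "Mirror Descent and Nonlinear Projected Subgradient Methods for Convex Optimization," Operations Research Letters, Vol. 31, p. 167-175 (2003).

[4] I. Castillo and E.R. Barnes, "Chaotic Behavior of the Affine Scaling Algorithm for Linear Programming," SIAM Journal on Optimization, Vol. 11, p. 781-795 (2000).

[5] A. Deza, E. Nematollahi and T. Terlaky, "How Good Are Interior Point Methods? Klee-Minty Cubes Tighten Iteration-Complexity Bounds," Mathematical Programming, Vol. 113, p. 1-14 (2008).

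[6] P.E. Gill, W. Murray, M.A. Saunders, J.A. Tomlin and M.H. Wright, "On Projected Newton Barrier Methods for Linear Programming and an Equivalence to Karmarkar's Projective Method," Mathematical Programming, Vol. 36, p. 183-209 (1986).

[7] C.C. Gonzaga, "Polynomial Affine Algorithms for Linear Programming," Mathematical Programming, Vol. 49, p. 7-21 (1990).

[8] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," Journal of the American Statistical Association, Vol. 58, p. 13-30 (1963).

[9] M. Iri and H. Imai, "A Multiplicative Barrier Function Method for Linear Programming," Algorithmica, Vol. 1, p. 455-482 (1986).

[10] N. Karmarkar, "A New Polynomial-Time Algorithm for Linear Programming," Combinatorica, Vol. 4, p. 373-395 (1984).

[11] G. Keller and M. Künzle, "Transfer Operators for Coupled Map Lattices," Ergodic Theory and Dynamical Systems, Vol. 12, p. 297-318 (1992).

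[12] A. Lasota and J.A. Yorke, "On the Existence of Invariant Measures for Piecewise Monotonic Transformations," Transactions of the American Mathematical Society, Vol. 186, p. 481-488 (1973).

[13] I.J. Lustig, "A Practical Approach to Karmarkar's Algorithm," Technical Report SOL 85-5, Department of Operations Research, Stanford University (June 1985).

[14] W.F. Mascarenhas, "The Affine Scaling Algorithm Fails for Stepsize 0.999," SIAM Journal on Optimization, Vol. 7, p. 34-46 (1997).

[15] N. Megiddo and M. Shub, "Boundary Behavior of Interior Point Algorithms in Linear Programming," Mathematics of Operations Research, Vol. 14, p. 97-146 (1989).

[16] G. Rinaldi, "A Projective Method for Linear Programming with Box-Type Constraints," Algorithmica, Vol. 1, p. 517-527 (1986).

[17] M.J. Todd, "Exploiting Special Structure in Karmarkar's Linear Programming Algorithm," Mathematical Programming, Vol. 41, p. 97-113 (1988).
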